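# Exact Finite-Time Generalized Nash Equilibrium Seeking of $N$-Coalition Games with Distributive Constraints and Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Hu gave a distributed algorithm that converges asymptotically to the variational equilibrium of a strictly monotone $N$-coalition game, with partial decision information and with the shared constraints spread over the agents. We show that an exact variational equilibrium can be reached in finite time, with bounded inputs, by a deadline that does not depend on the costs or the shared constraints. Monotonicity suffices, as does the weaker Minty condition, and each constraint needs to be known to only one agent in the network. For $n$ first-order agents of total dimension $M$, the deadline is $O(M\log n)$. When the individual actions have bounded dimension, this is optimal up to the logarithm. For agents that are chains of $k$ integrators, the deadline is $O(M^{2-1/k})$, although the game is evaluated only at the profile being played. Both controllers are finite-dimensional. They rest on a flow of ellipsoids that shrinks in proportion to the motion of the center.

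## I. Introduction

In an $N$-coalition game [2], each player is a group of networked agents who cooperate with one another and compete with the other groups. When shared constraints couple the groups [3], one seeks a generalized Nash equilibrium (GNE), usually a variational equilibrium (VE).

Sun and Hu [1] studied *distributive* constraints, meaning that each agent knows only some of them. Their most general result, Theorem 4 of [1], gives asymptotic convergence to the VE under partial decision information. It requires a strictly monotone game. Every coalition must hold every constraint, and each agent must know how often its constraints are repeated in its coalition. No rate is given, and the convergence can be arbitrarily slow (Section VI).

Other work treats multi-integrator agents [4], merely monotone games [5], and discrete-time methods for nonlinear shared constraints [6], [7], all with asymptotic convergence. Fixed-time and prescribed-time algorithms are known for several classes of games [8], [9] and of centralized variational inequalities [10]. The closest to our setting is the prescribed-time distributed GNE algorithm of Mudrik et al. [11]. It assumes strong monotonicity, uses gains that diverge at the deadline, and reaches the solution of a smoothed optimality system.

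Any convergent flow can be compressed into a finite interval by rescaling time. The real question is whether an exact equilibrium can be reached when the inputs are bounded and the game is observed only along the trajectory. We answer it affirmatively. The contributions are as follows.

1) In the setting of [1], the agents reach an exact VE with bounded speed in time $O(M\log n)$, and each agent detects termination locally (Theorem 1). In contrast to [1] and [11], neither strict nor strong monotonicity is needed. One holder per constraint suffices, and neither repetition counts nor multipliers are used.

2) For actions of bounded dimension, every deterministic law that observes the game along its trajectory needs time $\Omega(M)$, even in smooth, strongly monotone games (Theorem 2).

3) Exact finite-time convergence holds for agents of any order $k$ with bounded inputs, such as masses driven by bounded forces (Theorem 3). This does not follow from any bound on path length. For example, the zigzag through the points $(-1)^l/l^2$ has finite length, but with bounded acceleration its $l$-th leg takes time of order $1/l$.

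Several ideas come from earlier work. The ellipsoid method [12] was applied to monotone problems in [13] and to Minty problems in [14], where it gives approximate solutions. Updating an ellipsoid by a product of two valid linear inequalities appears in [15]. Selecting points with small total movement is the subject of convex body chasing [16]–[21]. Our potentials are modeled on the mean width and the padded volume used in [19].

Chasing algorithms already achieve movement of order $M$ in every norm [20], and for $k=1$ we do not claim a better order. However, they work with whole convex bodies, whose descriptions grow without bound, and the natural ellipsoid-based rule is known to fail [17]. The new tools here are a finite-dimensional ellipsoid flow whose movement is bounded, and a matrix-gain filter that lets a high-order agent follow it.

Section II gives the preliminaries and Section III formulates the problem. Sections IV and V treat first-order and high-order agents. Section VI gives an example and Section VII concludes. The proofs are in the Appendix.

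## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[t]_+=\max\{t,0\}$, and $\operatorname{ri}$ for the relative interior. The projection onto a closed convex set $C$ is $\mathcal P_C$. For a positive definite matrix $P\succ0$, the letter $S$ always denotes $P^{1/2}$.

### B. Preliminaries

The maps $\mathcal P_C$ and $I-\mathcal P_C$ are 1-Lipschitz. The vector $d=\zeta-\mathcal P_C[\zeta]$ is the gradient of $\frac12\operatorname{dist}(\zeta,C)^2$, and

$$d^T(\mathcal P_C[\zeta]-y)\ge0\quad\text{for all }y\in C.\tag{1}$$

Let $P(t)\succ0$ be continuously differentiable and let $\varphi$ be smooth on $(0,\infty)$. In an orthonormal eigenbasis of $P(t)$ with eigenvalues $\lambda_i$, the Daleckii–Krein formula [22, Sec. V.3] reads

$$\Big[\frac{d}{dt}\varphi(P)\Big]_{il}=\frac{\varphi(\lambda_i)-\varphi(\lambda_l)}{\lambda_i-\lambda_l}\,\dot P_{il},\tag{2}$$

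where the quotient means $\varphi'(\lambda_i)$ if $\lambda_i=\lambda_l$. In particular, $\frac d{dt}\operatorname{tr}\varphi(P)=\operatorname{tr}(\varphi'(P)\dot P)$. Also, $\lambda_{\max}(P)$ is locally Lipschitz, with derivative $e^T\dot Pe$ almost everywhere for a unit top eigenvector $e$.

Consider a connected undirected graph with $n$ nodes, and write $b\sim a$ for adjacent nodes. The *sum tracker* with inputs $\rho_a$, started at $t_0$, is

$$\chi_a=\omega_a+n\rho_a,\qquad \dot\omega_a=-\gamma\sum_{b\sim a}\operatorname{sgn}(\chi_a-\chi_b),\qquad \omega_a(t_0)=0.\tag{3}$$

It acts entrywise. Solutions are absolutely continuous, and $\operatorname{sgn}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge. This includes all Filippov solutions, which exist globally for continuous inputs [23]. The following is a version of the result of [24] with explicit constants.

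**Lemma 1.** *Suppose each entry of each $\rho_a$ is $c$-Lipschitz in $t$ and has absolute value at most $c$ at $t_0$. If $\gamma\ge n^2c(1+1/T_0)$, then $\chi_a(t)=\sum_b\rho_b(t)$ for all $a$ and all $t\ge t_0+T_0$.*

*Proof.* See Appendix A.

## III. Problem Formulation

*1) Game Description.* There are $N\ge2$ coalitions. Coalition $i$ has $n_i$ agents and minimizes $f_i(x)=\sum_{j=1}^{n_i}f_{ij}(x)$ over the vector $x_i$ of its agents' actions. We abbreviate agent $(i,j)$ to $a$. Its action is $x_a\in\Omega_a\subset\mathbb R^{m_a}$. Put $n=\sum_in_i$, $M=\sum_am_a$ and $\Omega=\prod_a\Omega_a$, and let $E_a$ embed $\mathbb R^{m_a}$ as block $a$ of $\mathbb R^M$. The feasible set is

$$\Delta=\{x\in\Omega: g_s(x)\le0,\ s=1,\dots,p\}.$$

Agent $a$ knows $\Omega_a$ and has access to the constraints indexed by a possibly empty set $I_a$. It also has access to $F_a(x)\in\mathbb R^M$, which equals $\nabla_{x_i}f_{ij}(x)$ in the block of coalition $i$ and zero elsewhere. The game mapping is $F=\sum_aF_a=[\nabla_{x_i}f_i]_{i=1}^N$.

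Each agent is a chain of $k\ge1$ integrators with output $\zeta_a$. It starts at rest in $\Omega_a$, its input is $\zeta_a^{(k)}$, and we require

$$\|\zeta_a^{(k)}\|\le\Lambda,\qquad x_a=\mathcal P_{\Omega_a}[\zeta_a].\tag{4}$$

Thus the actions always lie in the local sets. For $k=1$ they move with speed at most $\Lambda$, which is the model of [1] with a speed limit added.

*2) Graph Topology.*

**Assumption 1.** The communication graph of the $n$ agents is undirected and connected.

The subgraphs of the coalitions need not be connected.

*3) Game Assumptions.*

**Assumption 2.** Each $\Omega_a$ is nonempty, compact and convex. Each $f_i$ is convex in $x_i$, and each $F_a$ is locally Lipschitz.

**Assumption 3.** Each $g_s$ is convex, has a locally Lipschitz gradient, and is held by at least one agent. Some point of $\Omega$ satisfies $g_s<0$ for all $s$.

**Assumption 4** (Minty condition)**.** There is $x^*\in\Delta$ with $F(x)^T(x-x^*)\ge0$ for all $x\in\Delta$.

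*4) Objective.* A VE is a point $\bar x\in\Delta$ with $F(\bar x)^T(x-\bar x)\ge0$ for all $x\in\Delta$. Every VE is a GNE, since $f_i$ is convex in $x_i$. The objective is to reach a VE in finite time and stay there, evaluating the game only at the played profile $x(t)$.

**Remark 1.** A VE exists because $F$ is continuous and $\Delta$ is nonempty, compact and convex [25, Cor. 2.2.5]. If $F$ is monotone or pseudomonotone on $\Delta$, every VE satisfies Assumption 4. The proofs in [1] also use boundedness of $\Omega$ and Lipschitz continuity of the individual gradients. Hence the games treated there are covered, and for them the VE is unique.

*5) Some Lemmas.* For a margin $\mu>0$, define

$$h_a=\sum_{s\in I_a}[g_s(x)+\mu]_+,\qquad G_a=\sum_{s\in I_a}[g_s(x)+\mu]_+\nabla g_s(x).$$

Put $H_a(x,\mu)=(F_a,G_a,h_a)$ and $H=\sum_aH_a=(F,G,h)$. For $d\in\mathbb R^M$, set

$$U(H,d,\mu)=[1-\|d\|]_+\frac{c}{\max\{\mu,h,\|c\|\}}+\frac d\mu,\qquad c=[\mu-h]_+F+G.\tag{5}$$

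The *search direction* at $\zeta\in\mathbb R^M$ is

$$u(\zeta,\mu)=U(H(x,\mu),d,\mu),\qquad x=\mathcal P_\Omega[\zeta],\quad d=\zeta-x.$$

It is locally Lipschitz for $\mu>0$. It is a continuous form of Polyak's rule [26], which switches between the objective and a violated constraint.

**Lemma 2.** *Under Assumptions 2–4, for all $\zeta$ and all $\mu>0$,*

$$u(\zeta,\mu)^T(\zeta-x^*)\ge-\frac32\mu+\frac{\|d\|^2}{2\mu}.\tag{6}$$

*Proof.* See Appendix B.

No constant of the game appears in (6). The next lemma turns this inequality into a convergence criterion.

**Lemma 3.** *Let Assumptions 2–4 hold. On an interval $[t_0,T_1)$, let $\zeta(t)$ be continuous and let $\dot\mu=-\nu\mu$, where $\nu(t)>0$ is continuous and $\mu(t_0)=1/12$. Suppose $\zeta\to\bar\zeta$ and $\mu\to0$ as $t\to T_1$.*

*Let $V_y(t)\ge0$ be continuous in $y\in\mathbb R^M$ and continuously differentiable in $t$, with $V_{x^*}(t_0)\le1/4$. Let $\beta(t),\delta(t)\ge0$ be integrable, with $\int\delta\le1/8$. Suppose that whenever $\|y-x^*\|\le1$ and $V_y(t)\le1$, there is $\theta\in[1/6,2]$ such that*

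$$\dot V_y\le-2\nu\theta\,u(\zeta,\mu)^T(\zeta-y)+\beta\big(\tfrac14-V_y\big)+\delta.\tag{7}$$

*Then $V_{x^*}<1$ throughout, and $\bar\zeta$ is a VE.*

*Proof.* See Appendix C.

## IV. Finite-Time GNE Seeking with First-Order Agents

### A. Algorithm Design

The idea is easiest to see without constraints. Consider

$$\dot x=-e,\qquad \dot S=-ee^T,\qquad e=S^2F(x)/\|S^2F(x)\|.$$

The vector $q=S^{-1}(x^*-x)$ satisfies

$$\frac d{dt}\|q\|^2=-2(1+e^Tq)\,\frac{F(x)^T(x-x^*)}{\|S^2F(x)\|},$$

which is nonpositive when $\|q\|\le1$. So the ellipsoid with center $x$ and shape $S$ keeps $x^*$ inside. Meanwhile $x$ moves with unit speed and $\operatorname{tr}S$ decreases at unit rate, so the motion must end. The algorithm adapts this flow to constraints and to individual speed limits.

Let $D\ge\max_a\operatorname{diam}\Omega_a$ be positive, and choose units in which $D=\Lambda=1$. Fix an even integer $r\ge\max\{2,\log_2n\}$ and define

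$$\|w\|_r=\Big(\sum_a\|w_a\|^r\Big)^{1/r},\qquad \xi(w)=\nabla\|w\|_r,\qquad \xi(0)=0.$$

Since $\|\cdot\|_r$ is a norm and $r\ge2$,

$$\xi(w)^Tw=\|w\|_r,\qquad |\xi(w)^Ty|\le\|y\|_r\le\|y\|.\tag{8}$$

**Algorithm 1** (agent $a$; parameters $T_0,\gamma>0$).

*Tracking.* From time $0$, run (3) with input $E_ax_a$, and call the output $\hat x_a$. From time $T_0$, run a second tracker with input $\big(H_a(\hat x_a,\mu),\,E_a(\zeta_a-x_a)\big)$, and call the output $(\hat H_a,\hat d_a)$.

*Initialization.* The agent keeps its own copy of $(z,P,\mu)$, and we omit the index $a$ on the copy. Until time $2T_0$ it stays at rest with $\mu=1/12$. It then sets $z=\hat x_a$ and $P=4nI$.

*Dynamics.* For $t\ge2T_0$, put $u=U(\hat H_a,\hat d_a,\mu)$ and $w=Pu$, and run

$$\dot z=-\nu w,\qquad \dot\mu=-\nu\mu,\qquad \dot P=-\nu(w\eta^T+\eta w^T)+\beta\Big(P-\frac{P^2}{36n}\Big),\tag{9}$$

where

$$\nu=\frac1{\|w\|_r+\mu},\qquad \eta=\frac{(P+S)\xi(w)}6,\qquad \beta=\frac{\nu\|w\|_r}{6M}.\tag{10}$$

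Apply block $a$ of $\dot z$ as the input $\dot\zeta_a$.

*Stopping.* When $\mu$ reaches zero, stop all updates and hold the action.

**Information Exchange of Algorithm 1.**

1) Agent $a$ uses $\Omega_a$, $F_a$, and $g_s,\nabla g_s$ for $s\in I_a$.

2) The block structure of $x$ and the constants $D,\Lambda,r,T_0,\gamma$ are common knowledge.

3) Neighbors exchange the outputs of the two trackers. These are $4M+1$ scalars, however many constraints there are.

### B. Convergence Analysis

Let $L\ge1$ bound the absolute values of the entries of $x$ and of every $H_a(x,\mu)$ on $\Omega\times[0,1]$. Let it also be a Lipschitz constant there for each entry of each $H_a$, with respect to the norm $\max\{\max_b\|x_b\|,|\mu|\}$.

**Theorem 1.** *Let $k=1$ and let Assumptions 1–4 hold. Take any $T_0>0$ and any $\gamma\ge n^2L(1+1/T_0)$. Algorithm 1 has a solution, and every solution has the following properties.*

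*1) The bound (4) holds, and all states and their derivatives are bounded.*

*2) The game is evaluated only at the played profile $x(t)$.*

*3) All agents stop at the same time $T_1$, and $x(t)$ equals a fixed VE for all $t\ge T_1$.*

*4) In the original units, the time from the end of the start-up phase $[0,2T_0]$ to $T_1$ is at most*

$$\frac D\Lambda\Big(12M\ln(1+2\sqrt n)+\frac1{12}\Big).$$

*Proof.* See Appendix D.

**Remark 2.** The constant $L$ affects the tracking gain but not the deadline. As in [1], the gain depends on global information, and the proof relies on exact tracking and identical local copies. There are two costs relative to [1]. Each agent stores an $M\times M$ matrix, which is never transmitted. The gradient tracker also runs over the whole graph, rather than inside each coalition.

### C. A Lower Bound

An *$\ell$-probe law* is a deterministic rule that produces $\ell$ curves in $\mathbb R^M$, one of which is the played profile. Their starting points do not depend on the costs, and each block of each curve moves with speed at most $\Lambda$. The rule learns the costs only along these curves. Precisely, suppose two games differ only in their costs, and the costs agree near every point visited during $[0,t]$ in the first game. Then the curves for the two games coincide on $[0,t]$.

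The trajectory of Algorithm 1 is a 1-probe law, by Step 4 of Appendix D. Further probes model agents that evaluate the game at private estimates.

**Theorem 2.** *Let $\bar m=\max_am_a$. There is a finite family of games with smooth costs, strongly monotone $F$ and $\operatorname{diam}\Omega_a\le D$, with the following property. For every $\ell$-probe law, there is a game in the family whose GNE is not played before time*

$$\frac{D}{4\Lambda\sqrt{\bar m}}\left\lfloor\frac{M}{1+\lfloor\log_2\ell\rfloor}\right\rfloor.$$

*Proof.* See Appendix E.

For scalar actions, the best deadline of a 1-probe law therefore lies between $nD/(4\Lambda)$ and $O(nD\log n/\Lambda)$.

## V. Finite-Time GNE Seeking with High-Order Agents

### A. Algorithm Design

Let $k\ge2$. The output $\zeta$ can no longer follow the center $z$ exactly, so the game is observed away from the center. A lag is tolerable along a long axis of the ellipsoid, but it must be very small along a short one. We therefore move the center slowly along short axes and follow it there with a high gain.

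Let $R>0$ satisfy $R\ge\|x(0)-x^*\|$; the diameter of $\Omega$ is always an upper bound. Choose the unit of length so that $R=1/2$. The unit of time is fixed in Theorem 3.

Let $A$ be the companion matrix of $(s+1)^k$, with ones on the superdiagonal and last row $-\big(\binom k0,\dots,\binom k{k-1}\big)$. Let $\Pi\succ0$ solve $A^T\Pi+\Pi A=-I$, and put

$$\alpha=\frac1{4k},\qquad c_k=\max\Big\{1,\frac{4\|\Pi\|^{3/2}}{\lambda_{\min}(\Pi)^{1/2}}\Big\},\qquad \kappa=192\,kMc_k.$$

**Algorithm 2** (agent $a$).

*Tracking and initialization.* These are as in Algorithm 1, except that $P(2T_0)=I$. The agent also keeps a copy of the full chain $(\zeta,\dots,\zeta^{(k-1)})$, started at rest at $\hat x_a(2T_0)$.

*Dynamics.* Run (9), with (10) replaced by

$$v=S^{1+\alpha}u,\qquad \nu=\frac1{\|v\|+\mu},\qquad \eta=\frac{Sv}{2\|v\|},\qquad \beta=0,\tag{11}$$

where $\eta=0$ if $v=0$. With the matrix gain $K=\kappa S^{-1/k}$, run

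$$\zeta^{(k)}=-K^k(\zeta-z)-\sum_{j=1}^{k-1}\binom kjK^{k-j}\zeta^{(j)}.\tag{12}$$

Apply block $a$ of (12) as the input.

*Stopping.* When $\mu$ reaches zero, at a time $T_1$, stop all updates. For $T_1\le t\le T_1+1/\kappa$, brake along

$$\zeta_a(t)=\zeta_a(T_1)+\sum_{j=1}^{k-1}\kappa^{-j}\zeta_a^{(j)}(T_1)\,\psi_j\big(\kappa(t-T_1)\big),\tag{13}$$

and then stay at rest. Here $\psi_j$ is the polynomial of degree at most $2k-1$ whose derivatives of orders $0,\dots,k-1$ vanish at $0$ and $1$, except that $\psi_j^{(j)}(0)=1$.

**Information Exchange of Algorithm 2.** The local data and the messages are those of Algorithm 1. The agents know $k$ and $R$ in place of $D$ and $r$.

### B. Convergence Analysis

**Theorem 3.** *Let $k\ge2$ and let Assumptions 1–4 hold. Take any $T_0>0$ and any $\gamma\ge n^2c_kL(1+1/T_0)$, with $L$ computed in the present units. There are constants $B_k,C_k$, depending only on $k$, for which the following holds. Algorithm 2 has a solution, and every solution has these properties.*

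*1) The inputs satisfy $\|\zeta^{(k)}\|\le B_kM^{k-1}$, and all states and their derivatives are bounded.*

*2) The game is evaluated only at the played profile $x(t)$.*

*3) For all $t\ge2T_0+8kM+1$, the agents are at rest and $\zeta(t)=x(t)$ is a fixed VE.*

*Consequently, if the unit of time is $(2RB_kM^{k-1}/\Lambda)^{1/k}$ in the original units, then (4) holds. The time from the end of the start-up phase until the agents rest at a VE is then at most*

$$C_k\,M^{2-1/k}\,(R/\Lambda)^{1/k}.$$

*Proof.* See Appendix F.

**Remark 3.** The proof gives $\|\zeta(t)-x(0)\|\le4R$ up to time $T_1$. If each $\Omega_a$ contains the ball of that radius about $x_a(0)$, the projection in (4) is inactive while data are collected. The theorem thus covers agents that measure their gradients at their physical positions, with any smooth local constraints included among the $g_s$.

## VI. Example

Take two coalitions with one agent each, $\Omega_a=[-\frac12,\frac12]$, a trivial shared constraint, and

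$$f_1=\tfrac\epsilon2x_1^2+x_1x_2,\qquad f_2=\tfrac\epsilon2x_2^2-x_1x_2,\qquad 0\le\epsilon\le1.$$

The unique VE is the origin. Near it, once the estimates are exact, the algorithms of [1] reduce to $\dot x=-F(x)$. The norm of $x$ then decays as $e^{-\epsilon t}$, and the path from a point $x_0$ has length $\|x_0\|\sqrt{1+\epsilon^2}/\epsilon$.

Normalizing this flow, or multiplying it by a time-varying scalar gain, does not change the path. Under a speed limit, any such variant needs time of order at least $1/\epsilon$, and for $\epsilon=0$ it does not converge.

With $\Lambda=1$, Theorem 1 shows that Algorithm 1 reaches the origin before time $2T_0+33$ for every $\epsilon\in[0,1]$. Theorem 3 gives a deadline independent of $\epsilon$ when the accelerations are bounded instead.

## VII. Conclusions

Under the Minty condition, an exact VE of an $N$-coalition game with distributive constraints can be reached by finite-dimensional distributed controllers with bounded inputs. The deadline does not depend on the costs or the shared constraints, and the agents may have any order.

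These are results about exact continuous-time dynamics. The feedback is singular at the stopping time, and we have not analyzed noise or discretization. As in [1], the shared constraints may be violated during the transient. We do not know whether a finite-dimensional law can remove the logarithm in Theorem 1, or whether the exponent $2-1/k$ in Theorem 3 can be lowered.

## Appendix

### A. Proof of Lemma 1

Consider one entry and put $e_a=\chi_a-\sum_b\rho_b$. Since $\sum_a\omega_a=0$, we have $\sum_ae_a=0$. Summing along a path from the largest to the smallest $e_a$ gives $\sum_{\text{edges}}|e_a-e_b|\ge\|e\|_\infty$. Hence, almost everywhere,

$$\frac12\frac d{dt}\|e\|^2=-\gamma\sum_{\text{edges}}|e_a-e_b|+n\sum_ae_a\dot\rho_a\le-(\gamma-n^2c)\|e\|_\infty\le-\frac{n^{3/2}c}{T_0}\|e\|.$$

The vector $e(t_0)$ is $(n\rho_a(t_0))_a$ minus its mean, so $\|e(t_0)\|\le n^{3/2}c$. Thus $e$ reaches zero by $t_0+T_0$ and stays there. ∎

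### B. Proof of Lemma 2

If $[\mu-h]_+>0$, then $g_s(x)+\mu\le h<\mu$ for every $s$, because every constraint has a holder. Hence $x\in\Delta$ and $F(x)^T(x-x^*)\ge0$.

If $[g_s(x)+\mu]_+>0$, convexity gives $\nabla g_s(x)^T(x-x^*)\ge g_s(x)-g_s(x^*)\ge-\mu$.

Together these give $c^T(x-x^*)\ge-\mu h$. So the first term of $U$ has norm at most $1$, and its inner product with $x-x^*$ is at least $-\mu$. Using $\zeta=x+d$ and (1), we obtain

$$u^T(\zeta-x^*)\ge-\mu-\|d\|+\|d\|^2/\mu.$$

Now use $\|d\|\le\mu/2+\|d\|^2/(2\mu)$. ∎

### C. Proof of Lemma 3

*Step 1: invariance.* Put

$$W_y(t)=\max\{V_y(t),\tfrac14\}+6\mu(t)+\int_t^{T_1}\delta.$$

Suppose that $\|y-x^*\|\le1$, that $W_y(t_1)<1$, and that $u^T(\zeta-y)\ge-\frac32\mu$ on $[t_1,T_1)$. As long as $V_y\le1$, (7) gives $\dot V_y\le6\nu\mu+\beta(\frac14-V_y)+\delta$, so $W_y$ is nonincreasing. Therefore $V_y\le W_y\le W_y(t_1)<1$ on all of $[t_1,T_1)$.

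By (6), this applies to $y=x^*$ and $t_1=t_0$. It gives $W_{x^*}\le7/8$ throughout.

*Step 2: a strict inequality.* Suppose $\bar\zeta$ is not a VE. We claim that there is a time $t_1$ such that every neighborhood of $x^*$ contains a point $y$ with

$$u^T(\zeta-y)\ge c_y-\tfrac32\mu\quad\text{on }[t_1,T_1),\ \text{for some }c_y>0.\tag{14}$$

If $\bar\zeta\notin\Omega$, then $\|d\|$ has a positive limit, and (6) gives (14) with $y=x^*$.

Now let $\bar x=\bar\zeta\in\Omega$, so that $x(t)\to\bar x$ and $d\to0$. By Assumption 3 and continuity, some $x^\circ\in\operatorname{ri}\Omega$ satisfies $g_s(x^\circ)<0$ for all $s$. If $\bar x\in\Delta$, then some $x'\in\Delta$ has $F(\bar x)^T(\bar x-x')>0$. In that case, replace $x^\circ$ by a point of the open segment $(x^\circ,x')$ close to $x'$. It keeps the previous properties and also satisfies $F(\bar x)^T(\bar x-x^\circ)>0$.

The vector $c/\max\{\mu,h\}$ is a convex combination of $F(x)$ and the $\nabla g_s(x)$, since $[\mu-h]_++h=\max\{\mu,h\}$. Near $T_1$, the constraints with $g_s(\bar x)<0$ have weight zero, and so does $F$ if $\bar x\notin\Delta$. The remaining constraints satisfy

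$$\nabla g_s(\bar x)^T(\bar x-x^\circ)\ge g_s(\bar x)-g_s(x^\circ)>0.$$

Hence, near $T_1$, this convex combination is bounded, and its inner product with $\bar x-x^\circ$ is bounded below by a positive constant. The first term of $U$ has the same two properties.

Moreover, $x^\circ+x-\bar x\in\Omega$ near $T_1$, because $x^\circ\in\operatorname{ri}\Omega$. So (1) gives $d^T(\bar x-x^\circ)\ge0$. Thus $u^T(\bar x-x^\circ)\ge c_0>0$ on some interval $[t_1,T_1)$. By (6), the point $y=x^*+\lambda(x^\circ-\bar x)$ satisfies (14) with $c_y=\lambda c_0$, for every $\lambda>0$.

*Step 3: contradiction.* Choose $y$ in (14) so close to $x^*$ that $\|y-x^*\|\le1$ and $W_y(t_1)<1$. By Step 1, (7) holds on all of $[t_1,T_1)$, and so

$$\dot V_y\le-\tfrac13c_y\nu+6\nu\mu+\tfrac14\beta+\delta.$$

The last three terms are integrable, whereas $\int\nu=\infty$ because $\mu\to0$. Hence $V_y\to-\infty$, which is impossible. ∎

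### D. Proof of Theorem 1

*Step 1: one copy with an arbitrary input.* Feed (9)–(10) with any continuous signal $(\hat H,\hat d)$ that is bounded on bounded intervals. The map $w\mapsto w\xi(w)^T$ is positively homogeneous of degree one and smooth away from $0$, so it is Lipschitz. The right-hand side is therefore locally Lipschitz in the state on $\{P\succ0,\ \mu>0\}$. Clearly $\|\dot z\|_r\le1$ and $|\dot\mu|\le1$.

Let $\Phi=12\ln\det(I+S)\ge0$. By (2) and (8),

$$\dot\Phi=6\operatorname{tr}\big((P+S)^{-1}\dot P\big)\le-2\nu\|w\|_r+6M\beta=-\nu\|w\|_r.$$

Hence $\dot\Phi+\dot\mu\le-1$, and the solution lasts at most $12M\ln(1+2\sqrt n)+1/12$.

Let $\lambda=\lambda_{\max}(P)$. If $\lambda\ge1$, then $\|\eta\|\le\lambda/3$. Since $\|w\|\le\sqrt n\|w\|_r$, we then have

$$\dot\lambda\le\beta\lambda\Big(4M\sqrt n+1-\frac\lambda{36n}\Big).$$

Thus $\lambda\le180Mn^{3/2}$ at all times, and $\eta$ and $\dot P$ are bounded. Finally,

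$$\frac d{dt}\ln\det P=-2\nu u^T\eta+\beta\Big(M-\frac{\operatorname{tr}P}{36n}\Big).\tag{15}$$

If $\mu$ stayed away from zero, then $u$ and $\nu$ would be bounded. By (15), $P$ would stay in a compact subset of the positive definite cone, and the solution could be extended. So the solution ends exactly when $\mu\to0$.

*Step 2: the copies agree.* Let $T_1$ be the first time at which some agent stops. Before $T_1$, Step 1 shows that $x_a$, $\zeta_a-x_a$ and each copy of $\mu$ are 1-Lipschitz in time, whatever the estimates are.

Lemma 1 gives $\hat x_a=x$ for $t\ge T_0$, which proves statement 2. The inputs of the second tracker then satisfy the hypotheses of Lemma 1 with $c=L$. So all agents have the same $(\hat H_a,\hat d_a)$ for $t\ge2T_0$.

The copies have the same initial state and the same input, and hence coincide by uniqueness. In particular, the agents share the same $\mu$ and stop together. It follows that $z=\zeta$ and $u=u(\zeta,\mu)$. The tracker states have bounded derivatives by (3). This proves statements 1 and 4.

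*Step 3: the limit is a VE.* Since $z$ has bounded speed, it converges as $t\to T_1$. Whenever $\|d\|\ge1$, we have $u=d/\mu$ and

$$\frac12\frac d{dt}\|d\|^2=-\frac\nu\mu\,d^TPd\le0.$$

Since $d=0$ initially, $\|d\|\le1$ throughout. For $\|y-x^*\|\le1$, it follows that

$$\|y-z\|_r\le2+n^{1/r}\le4,\qquad \|y-z\|\le2+\sqrt n\le3\sqrt n.$$

Put $V_y=(y-z)^TP^{-1}(y-z)$. Initially, $V_{x^*}\le n/(4n)=1/4$. Differentiating along (9) and using $P^{-1}w=u$, we obtain

$$\dot V_y=-2\nu\theta\,u^T(z-y)+\beta\Big(\frac{\|y-z\|^2}{36n}-V_y\Big),\qquad \theta=1+\eta^TP^{-1}(y-z).\tag{16}$$

If $V_y\le1$, then (8) gives

$$|\theta-1|\le\frac{\|y-z\|_r+\|S^{-1}(y-z)\|}6\le\frac56.$$

Thus (7) holds with $\delta=0$ and with $\beta$ bounded. Lemma 3 proves statement 3.

*Step 4: existence.* Solve the locally Lipschitz system (9)–(10) with $u=u(z,\mu)$. Its solution is unique and depends only on the data along the trajectory. Since $z$ has bounded speed, Step 1 applies, and the solution runs until $\mu$ reaches zero. Feed the resulting signals to the two trackers in turn. By Lemma 1 their outputs are exact, so the combined trajectory solves Algorithm 1. By Step 2, every solution has this same played trajectory. ∎

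### E. Proof of Theorem 2

The proof is a resisting-oracle argument [12] built on a smooth version of the hypercube example of [16]. Let $\Omega_a$ be a cube of side $D/\sqrt{\bar m}$, and take $g_s\equiv-1$. Rescale so that $\Omega=[-1,1]^M$ and the speed limit is $1$. The unit of time is then $D/(2\Lambda\sqrt{\bar m})$.

Let $J$ be the outer floor in the theorem; we may assume $J\ge1$. Split the coordinates into $J$ batches, each of size at least $1+\lfloor\log_2\ell\rfloor$. Write $x^{[j]}$ for batch $j$ of $x$.

*The games.* For $b\in\{-1,1\}^M$, put

$$Q_j(x)=\sum_{i\le j}\|x^{[i]}-b^{[i]}\|^2+\frac1{16M}\sum_{i>j}\|x^{[i]}\|^2.$$

Choose a smooth convex function $\varrho$ with $\varrho(t)=|t|$ for $|t|\ge1/16$, and let $\mathfrak m(s,t)=\frac12\big(s+t+\varrho(s-t)\big)$. Then $\mathfrak m(s,t)\ge\max\{s,t\}$, with equality when $|s-t|\ge1/16$. Also, $\mathfrak m$ is convex, and its partial derivatives are nonnegative and sum to $1$. Define

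$$\phi_J=Q_J,\qquad \phi_j=\mathfrak m\big(Q_j-\tfrac18,\ \epsilon_j\phi_{j+1}\big)\quad(j<J).$$

Here $\epsilon_j>0$ is independent of $b$, and is so small that $\epsilon_j\phi_{j+1}\le Q_j/4$ on $\{Q_j\ge1/4\}$. This is possible because $\phi_{j+1}$ grows at most quadratically, $Q_j$ is a strongly convex quadratic, and there are finitely many $b$.

By downward induction, each $\phi_j$ is smooth, strongly convex and nonnegative. Also $\phi_j(b)=0$, since $Q_j(b)\le1/16$. Take $f_{ij}=\phi_1/n_i$. Then $F=\nabla\phi_1$ is strongly monotone, and $b$ is the unique GNE.

For $j<J$, on $\{Q_j>1/4\}$ we have $Q_j-\frac18-\epsilon_j\phi_{j+1}\ge\frac1{16}$, so $\phi_j=Q_j-\frac18$ there. Hence, for every $j\le J$, the restriction of $\phi_1$ to the open set

$$O_j=\{x:\|x^{[j]}-b^{[j]}\|>1/2\}$$

depends only on $b^{[1]},\dots,b^{[j]}$.

*The choice of $b$.* We choose the batches inductively so that two properties hold. All games with the prefix $b^{[1]},\dots,b^{[j]}$ have the same run on $[0,j/2]$. For each $i\le j$, all probes lie in $O_i$ during $[(i-1)/2,i/2)$. Both are trivial for $j=0$.

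Given the prefix of length $j-1$, record the sign pattern of batch $j$ of each probe at time $(j-1)/2$, counting zero as positive. There are more than $\ell$ possible patterns, so we can choose $b^{[j]}$ different from all those recorded.

Each probe then differs from $b^{[j]}$ by at least $1$ in some coordinate. It therefore stays in $O_j$ during $[(j-1)/2,j/2)$. All games with the new prefix thus agree near every point visited before time $j/2$. Their runs coincide on $[0,j/2)$, and on $[0,j/2]$ by continuity.

For the final $b$, the played profile differs from $b$ at all times before $J/2$. ∎

### F. Proof of Theorem 3

Steps 1–3 concern one copy of (9), (11), (12), fed with an arbitrary signal as in Step 1 of Appendix D.

*Step 1: the ellipsoid.* We have $w=S^{1-\alpha}v$. Since $v\mapsto vv^T/\|v\|$ is Lipschitz, the system is locally Lipschitz on $\{P\succ0,\ \mu>0\}$. If $e$ is a unit eigenvector of $S$ with eigenvalue $\sigma$ and $v\ne0$, then

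$$e^T\dot Pe=-\nu\sigma^{2-\alpha}(e^Tv)^2/\|v\|\le0.$$

If $v=0$, then $\dot P=0$. Thus $S\preceq I$ throughout, and so $\|\dot z\|\le1$ and $\|\dot P\|\le1$.

For $\Phi=(2/\alpha)\operatorname{tr}S^\alpha$, formula (2) gives

$$\dot\Phi=\operatorname{tr}(S^{\alpha-2}\dot P)=-2\nu\,w^TS^{\alpha-2}\eta=-\nu\|v\|.$$

Hence $\dot\Phi+\dot\mu=-1$. The solution lasts at most $8kM+1/12$, and

$$\int\nu\|v\|\,dt\le8kM.\tag{17}$$

*Step 2: variation of the metric.* For $0<q\le1+\alpha$, put $\Gamma_q=\big(\frac d{dt}S^{-q}\big)S^q$. We claim that

$$\|S^{2\alpha}\Gamma_qS^{2\alpha}\|\le1.\tag{18}$$

This is trivial if $v=0$. Otherwise put $\hat v=v/\|v\|$, and work in an orthonormal eigenbasis of $S$ with eigenvalues $\sigma_i$. For a pair $i,l$, let $\sigma_-=\min\{\sigma_i,\sigma_l\}$ and $\sigma_+=\max\{\sigma_i,\sigma_l\}$. Since $\nu\|v\|\le1$,

$$|\dot P_{il}|=\tfrac12\nu\|v\|\,|\hat v_i\hat v_l|\,\sigma_i\sigma_l(\sigma_i^{-\alpha}+\sigma_l^{-\alpha})\le|\hat v_i\hat v_l|\,\sigma_+\sigma_-^{1-\alpha}.$$

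Because $q\le2$, we have $1-t^q\le1-t^2$ on $(0,1)$. Therefore

$$\frac{\sigma_-^{-q}-\sigma_+^{-q}}{\sigma_+^2-\sigma_-^2}\le\sigma_-^{-q}\sigma_+^{-2},$$

and this persists in the limit $\sigma_-=\sigma_+$. Applying (2) with $\varphi(\lambda)=\lambda^{-q/2}$ gives

$$|[\Gamma_q]_{il}|\le|\hat v_i\hat v_l|\,\sigma_-^{-\alpha}(\sigma_+/\sigma_-)^{q-1}\le|\hat v_i\hat v_l|\,\sigma_-^{-2\alpha},$$

where we used $q-1\le\alpha$ and $\sigma_+\le1$. The entries of the matrix in (18) are thus at most $|\hat v_i\hat v_l|$ in absolute value. Its Frobenius norm is at most $1$, which proves the claim.

*Step 3: the lag.* For $0\le j<k$, put $q_j=1+\alpha-4\alpha j\in(0,1+\alpha]$. Define

$$\varepsilon_0=S^{-q_0}(\zeta-z),\qquad \varepsilon_j=\kappa^{-j}S^{-q_j}\zeta^{(j)}\quad(1\le j<k).$$

Since $K=\kappa S^{-4\alpha}$ and $4\alpha k=1$, equation (12) becomes

$$\zeta^{(k)}=-\kappa^kS^\alpha\sum_{j=0}^{k-1}\binom kj\varepsilon_j.\tag{19}$$

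Also, $-S^{-q_0}\dot z=S^{-2\alpha}\nu v$. The stacked vector $\varepsilon$ therefore starts at zero and satisfies

$$\dot\varepsilon=(A\otimes K)\varepsilon+\operatorname{diag}(\Gamma_{q_0},\dots,\Gamma_{q_{k-1}})\,\varepsilon+(S^{-2\alpha}\nu v,0,\dots,0).$$

Let $\mathcal E=\varepsilon^T(\Pi\otimes I)\varepsilon$ and $\tilde\varepsilon=(I\otimes S^{-2\alpha})\varepsilon$, so that $\|\tilde\varepsilon\|\ge\|\varepsilon\|$. The matrices $\Pi\otimes I$ and $I\otimes S^{2\alpha}$ commute. By (18) and $\kappa\ge4\|\Pi\|$,

$$\dot{\mathcal E}\le-\kappa\|\tilde\varepsilon\|^2+2\|\Pi\|\big(\|\tilde\varepsilon\|^2+\|\tilde\varepsilon\|\big)\le-\frac\kappa2\|\tilde\varepsilon\|^2+2\|\Pi\|\,\|\tilde\varepsilon\|.$$

This is nonpositive whenever $\|\varepsilon\|\ge4\|\Pi\|/\kappa$. Hence $\mathcal E\le16\|\Pi\|^3/\kappa^2$ throughout. Together with (19) and $S\preceq I$, this yields

$$\|\varepsilon\|\le\frac{c_k}\kappa,\qquad \|\zeta^{(j)}\|\le c_k\kappa^{j-1}\quad(1\le j<k),\qquad \|\zeta^{(k)}\|\le2^kc_k\kappa^{k-1}.\tag{20}$$

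All states and their derivatives are thus bounded. By (15) with $\beta=0$, the solution again ends exactly when $\mu\to0$.

*Step 4: the network.* By (20), each agent's output has speed at most $c_k$ until the first stopping time, whatever its estimates are. Steps 2 and 4 of Appendix D now apply, with $c=c_kL$ in Lemma 1 and with the centralized system given by (9), (11), (12) and $u=u(\zeta,\mu)$.

Consequently, a solution exists. In every solution the estimates are exact, the copies coincide, and the copied chain is the true one. All agents use $u=u(\zeta,\mu)$ and stop at the same time $T_1$. By (20), $\zeta,\dots,\zeta^{(k-1)}$ have limits at $T_1$.

*Step 5: the limit is a VE.* Let $V_y=(y-z)^TP^{-1}(y-z)$. Initially, $V_{x^*}\le R^2=1/4$. Identity (16) holds with $\beta=0$. If $V_y\le1$, then $|\theta-1|\le\frac12\|S^{-1}(y-z)\|\le\frac12$. Moreover,

$$|u^T(\zeta-z)|=|v^T\varepsilon_0|\le\|v\|\,c_k/\kappa.$$

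So (7) holds with $\delta=3\nu\|v\|c_k/\kappa$. By (17), $\int\delta\le24kMc_k/\kappa=1/8$. Lemma 3 shows that $\zeta(T_1)$ is a VE.

The lemma also gives $V_{x^*}<1$, so $\|z-x^*\|\le1$. Hence $\|\zeta-x(0)\|\le c_k/\kappa+3/2\le2=4R$, as stated in Remark 3.

*Step 6: braking and units.* The curve (13) matches $\zeta,\dots,\zeta^{(k-1)}$ at $T_1$. It returns to $\zeta(T_1)$, at rest, at time $T_1+1/\kappa\le2T_0+8kM+1$. By (20), its $k$-th derivative has norm at most

$$c_k\kappa^{k-1}\sum_{j=1}^{k-1}\max_{[0,1]}|\psi_j^{(k)}|.$$

Since $\kappa=192kMc_k$, statements 1–3 follow with $B_k$ depending only on $k$.

Finally, with unit of length $2R$ and unit of time $\tau$, the inputs in the original units have norm at most $2RB_kM^{k-1}/\tau^k$. This equals $\Lambda$ for the stated choice of $\tau$. The motion then lasts at most $(8kM+1)\tau\le C_kM^{2-1/k}(R/\Lambda)^{1/k}$, with $C_k=(8k+1)(2B_k)^{1/k}$. ∎
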